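\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\bits}{\{0,1\}}
\newcommand{\HD}{\mathsf{HD}}
\newcommand{\LG}{\mathsf{L}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Elementary Proofs for Commitment and Oblivious Transfer with Bounded Storage and a Noisy Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dowsley, Lacerda and Nascimento showed that commitment and oblivious transfer are possible in the bounded storage model when the parties' copies of the public source differ in a small constant fraction of positions. We give a short, self-contained proof, using modified protocols. It rests on counting, Hoeffding's inequality and random polynomials. For a source of min-entropy rate $\alpha$, storage rate $\gamma$ and error rate $\delta$, it gives both primitives against a memory bounded receiver whenever $h(\delta)<\alpha-\gamma$. For oblivious transfer with unrestricted decoding time, this improves the earlier condition $h(2\delta)<\alpha-\gamma$. With efficient decoding we recover the earlier range. We also recover commitment with a memory bounded committer, provided that the errors do not depend on the source or that $h(2\delta)<\alpha-\gamma$ with $\delta<1/4$. Some such proviso is necessary.
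\end{abstract}

\section{Introduction}

A \emph{commitment scheme} lets Alice fix a value now and disclose it later. It is \emph{hiding} if Bob learns nothing about the value in the meantime, and \emph{binding} if Alice cannot make him accept a different one.

In \emph{oblivious transfer} (OT), Alice holds two strings $s_0,s_1$ and Bob holds a bit $c$. Bob should obtain $s_c$ and nothing about the other string, while Alice should learn nothing about $c$. Every two-party computation can be built from OT~\cite{Kil}. Neither primitive can be made unconditionally secure by noiseless communication alone, so the adversary has to be restricted in some way.

\subsection{The Bounded Storage Model}

In Maurer's model~\cite{Mau}, a long random string is broadcast and the adversary can remember only part of it. Cachin, Cr\'epeau and Marcil~\cite{CCM} constructed OT in this model, and Ding, Harnik, Rosen and Shaltiel~\cite{DHRS} reduced the number of messages to five. Shikata and Yamanaka~\cite{SY} studied commitment. Later, Guan and Zhandry~\cite{GZ} derived simple schemes from Raz's lower bound for learning parities, and Dodis, Quach and Wichs~\cite{DQW} studied a streaming variant of the model. These works assume that transmission is exact.

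Ding~\cite{Ding} allowed errors in the source, in the setting of a shared secret key. Dowsley, Lacerda and Nascimento~\cite{DLN} then obtained commitment and OT with errors. In their model Alice sees an $n$-bit string $X$ of min-entropy at least $\alpha n$, Bob sees a string $\widetilde X$ within Hamming distance $\delta n$ of it, and one of them can store only $\gamma n$ bits. Theirs is the only proof of this result that we know. It invokes smooth entropies, Vadhan's sampling lemma, explicit and fuzzy extractors, the interactive hashing theorem of~\cite{DHRS}, dense encodings of subsets, a birthday bound and a tail inequality for limited independence.

\subsection{Our contribution}

We prove that protocols with the guarantees of~\cite{DLN} exist, without invoking any of those results. Fix constants $0<\gamma<\alpha\le1$ and $0\le\delta<1/2$ with
\[
h(\delta)<\alpha-\gamma ,
\]
where $h$ is the binary entropy. Let the security parameter $\ell$ satisfy $\ell=o(n)$ and $\log\log n=o(\ell)$. In the following protocols all error terms are $2^{-\Omega(\ell)}$. An honest party keeps $k=(1-o(1))\sqrt{\ell n}$ bits of the source, except for the OT sender, who keeps $2k$.

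\begin{itemize}
\item \emph{String commitment, Bob bounded} (Theorem~\ref{th:string}). Alice can efficiently commit to $Rk$ bits for any $R<\alpha-\gamma-h(\delta)$, with two messages from Bob. One message from Bob suffices if $R<\alpha-\gamma-2h(\delta)$.

\item \emph{Bit commitment, Alice bounded} (Theorem~\ref{th:bit}). There is an efficient, perfectly hiding scheme if $\widetilde X$ also has min-entropy at least $\alpha n$. This holds whenever the errors are placed independently of $X$. For arbitrary errors the scheme is secure if $\delta<1/4$ and $h(2\delta)<\alpha-\gamma$.

\item \emph{OT, Bob bounded} (Theorem~\ref{th:ot}). Strings of $R\ell$ bits can be transferred in five messages, with perfect security for Bob, for any $R<\alpha-\gamma-h(\delta)$. Here Bob decodes by exhaustive search. In the range given by the Zyablov bound the protocol can be made efficient, as in~\cite{DLN}.
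\end{itemize}

The second item appears in~\cite{DLN} with no condition on $\widetilde X$. If Alice may choose the errors as a function of $X$, that statement is false; see Section~\ref{sec:disc}.

Four changes shorten the proof. First, we measure uncertainty by the probability that a short list contains the unknown string. The chain rule then amounts to taking a union of lists, and the sampling lemma follows by counting. Second, the parties sample from a grid, so they always share exactly $\ell$ positions and the bounded party's sample is named by a field element. This removes aborts and subset encodings. Third, interactive hashing uses one random polynomial and one random shift, and is analysed by union bounds. Fourth, the OT sender withholds her positions until the last message. Her disclosures about one secret then cost the other almost no entropy, which is what allows the larger noise range.

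The outlines of the protocols come from~\cite{DLN,CCM,DHRS,SY}. The sampling lemma, and the idea of proving it through the conditional probabilities of single bits, are due to Nisan and Zuckerman~\cite{NZ} and Vadhan~\cite{Vad}. The list view of min-entropy is familiar from extractor theory~\cite{TZ}, and Lemma~\ref{lem:hash} is the leftover hash lemma~\cite{ILL}. Hashing in two stages, first to a few candidates and then to one, is from~\cite{DKS,DHRS}. Our two stages adapt Lautemann's random shifts~\cite{Lau} and Naor's commitment~\cite{Naor}. Grids are a standard way to force an intersection~\cite{Mae}, and correcting errors by hashing is also classical~\cite{BS}.

\subsection{Overview}

Section~\ref{sec:prelim} proves the tools, and Section~\ref{sec:model} gives the definitions of security. Commitment is treated in Section~\ref{sec:commit} and OT in Section~\ref{sec:ot}. Section~\ref{sec:disc} compares parameters and explains the condition on $\widetilde X$.

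\section{Preliminaries}\label{sec:prelim}

Logarithms are binary, $\HD$ is Hamming distance, and $x^S$ is the restriction of $x$ to the positions in $S$. Closeness of distributions refers to statistical distance. An \emph{$\alpha n$-source} takes no value with probability above $2^{-\alpha n}$. For $\sigma\le1/2$, a Hamming ball of radius $\sigma r$ in $\bits^r$ has at most $2^{h(\sigma)r}$ points.

Rates such as $\alpha,\gamma,\delta,\rho,\tau,R$ are constants. The constants in $\Omega(\cdot)$ depend only on them, and never on the source or the adversary. We ignore the rounding of lengths such as $Rk$.

A random function is \emph{$t$-universal} if its values at any $t$ distinct points are independent and uniform. A random polynomial of degree less than $t$ over a finite field has this property. Working over $\mathbb F_{2^r}$ and truncating the values gives such a function from $r$ bits to any smaller number of bits.

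\begin{definition}[List guessing]
For a random variable $X\in\bits^n$, let
\[
\LG_\rho(X)=\max\bigl\{\Pr[X\in\mathcal L]:\ \mathcal L\subseteq\bits^n,\ |\mathcal L|\le2^{\rho n}\bigr\}.
\]
Let $\LG_\rho(X\mid W)$ be the expectation of $\LG_\rho(X\mid W=w)$ over the value $w$ of $W$. The rate $\rho$ is always relative to the length of the string being guessed.
\end{definition}

The next three lemmas remain true under further conditioning: apply them for each value of the condition, and average.

\begin{lemma}\label{lem:chain}
If $X\in\bits^n$ and $W$ takes at most $2^{\gamma n}$ values, then $\LG_\rho(X\mid W)\le\LG_{\rho+\gamma}(X)$.
\end{lemma}

\begin{IEEEproof}
Take the union of the best lists for all values of $W$.
\end{IEEEproof}

\subsection{Sampling and Randomness Extraction}

Split a finite set $N$ into $r$ parts of equal size, and split the parts into pieces, all of equal size. Choose one piece from each part, uniformly and independently. We call the union $S$ of the chosen pieces an \emph{$r$-fold sample} of $N$. For $f\colon N\to[0,M]$, the average of $f$ over $S$ is a mean of $r$ independent variables in $[0,M]$. Hoeffding's inequality~\cite{Hoe} therefore gives
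\begin{equation}\label{eq:hoeff}
\Pr\Bigl[\,\Bigl|\frac1{|S|}\sum_{i\in S}f(i)-\frac1{|N|}\sum_{i\in N}f(i)\Bigr|\ge\tau\Bigr]\le2e^{-2\tau^2r/M^2}.
\end{equation}

\begin{lemma}\label{lem:sample}
Let $0\le\rho<\rho'\le1$, let $X\in\bits^n$, and let $S$ be an $r$-fold sample of $[n]=\{1,\dots,n\}$ independent of $X$. Then
\[
\LG_\rho(X^S\mid S)\le\LG_{\rho'}(X)+2^{-\Omega(r)}.
\]
\end{lemma}

\begin{IEEEproof}
Put $\theta=(\rho'-\rho)/4$. Let $p_i(x)=\Pr[X_i=x_i\mid X_{<i}=x_{<i}]$, taken to be $1/2$ if the condition has probability zero. Define
\[
f_x(i)=-\log\max\{p_i(x),\theta\}\in[0,\log(1/\theta)].
\]
We have $\max\{p,\theta\}+\max\{1-p,\theta\}\le1+\theta$ for $p\in[0,1]$. Summing over $x_n$, then over $x_{n-1}$, and so on, we get
\[
\sum_x2^{-\sum_if_x(i)}\le(1+\theta)^n\le2^{2\theta n}.
\]
Hence at most $2^{(\rho+4\theta)n}$ strings $x$ satisfy $\sum_if_x(i)\le(\rho+2\theta)n$, and $X$ is one of them with probability at most $\LG_{\rho'}(X)$. For every other $x$, applying (\ref{eq:hoeff}) to $f_x$ shows that
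\begin{equation}\label{eq:light}
\prod_{i\in S}p_i(x)\le2^{-(\rho+\theta)|S|}
\end{equation}
except with probability $2^{-\Omega(r)}$ over $S$.

Now fix $S$ and a guess $z$. The strings $x$ that satisfy both $x^S=z$ and (\ref{eq:light}) have total probability at most
\[
2^{-(\rho+\theta)|S|}\sum_{x:\,x^S=z}\ \prod_{i\notin S}p_i(x)=2^{-(\rho+\theta)|S|},
\]
where the sum is again evaluated from the last coordinate to the first. So for a list of $2^{\rho|S|}$ guesses, the probability that it contains $X^S$ while $X$ satisfies (\ref{eq:light}) is at most $2^{-\theta|S|}\le2^{-\theta r}$.
\end{IEEEproof}

\begin{lemma}\label{lem:hash}
Let $G\colon\bits^n\to\bits^m$ be $2$-universal and independent of $X$. Then $(G,G(X))$ is within distance $\LG_\rho(X)+2^{(m-\rho n)/2}$ of $(G,U)$, where $U$ is uniform and independent of $G$.
\end{lemma}

\begin{IEEEproof}
At most $2^{\rho n}$ strings have probability above $2^{-\rho n}$, so these contribute at most $\LG_\rho(X)$ to the distance. Let $\mu$ be the distribution of $X$ restricted to the other strings, without renormalizing. For each $y$, the variable $\mu(G^{-1}(y))$ is a sum of pairwise independent terms. Its mean does not depend on $y$, and its variance is at most $2^{-m}\sum_x\mu(x)^2\le2^{-m-\rho n}$. The expected absolute deviations of these $2^m$ variables thus add up to at most $2^{(m-\rho n)/2}$.
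\end{IEEEproof}

The memory bound enters the proofs only through the following consequence.

\begin{corollary}\label{cor:mem}
Let $X\in\bits^n$ be an $\alpha n$-source, let $W$ take at most $2^{\gamma n}$ values, and let $S$ be an $r$-fold sample of $[n]$ independent of $(X,W)$. If $\rho<\alpha-\gamma$, then $\LG_\rho(X^S\mid W,S)\le2^{-\Omega(r)}$.
\end{corollary}

\begin{IEEEproof}
Choose $\rho<\rho'<\alpha-\gamma$. Lemma~\ref{lem:chain} gives $\LG_{\rho'}(X\mid W)\le2^{(\rho'+\gamma-\alpha)n}$. Now apply Lemma~\ref{lem:sample}.
\end{IEEEproof}

\subsection{The Grid}

Throughout, $\ell=o(n)$ and $\log\log n=o(\ell)$. Let $q$ be the largest prime with $\ell q^2\le n$. Then $q\to\infty$, and $\ell q^2=(1-o(1))n$ because the ratio of consecutive primes tends to one. Discarding the surplus positions changes $\alpha,\gamma,\delta$ by $o(1)$, which our strict inequalities absorb. So assume $n=\ell q^2$, and put $k=\ell q$.

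Arrange $[n]$ in $\ell$ blocks, each with $q$ rows of $q$ positions. A \emph{transversal} $A$ contains one position from each row. A \emph{row set} $B$ contains one whole row from each block. Thus
\[
|A|=|B|=k,\qquad|A\cap B|=\ell .
\]
A uniform transversal is a $k$-fold sample of $[n]$, and a uniform row set is an $\ell$-fold sample. We identify the $q^\ell$ row sets with the elements of the field $F=\mathbb F_{q^\ell}$.

Each protocol uses a small constant $\tau>0$ with $\delta+2\tau<1/2$. Two strings \emph{match on $A\cap B$} if they differ in at most $(\delta+\tau)\ell$ of these positions.

\begin{lemma}\label{lem:test}
Let $A$ and $B$ be uniform and independent.
\begin{enumerate}
\item Two fixed $n$-bit strings at distance at most $\delta n$ match on $A\cap B$, except with probability $2^{-\Omega(\ell)}$.
\item Fix one of $A,B$, and fix two strings indexed by it at distance more than $(\delta+2\tau)k$. They match on $A\cap B$ with probability at most $2^{-\Omega(\ell)}$ over the other set.
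\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The set $A\cap B$ is an $\ell$-fold sample of $[n]$ in the first case, and of the fixed set in the second. Apply (\ref{eq:hoeff}) to the indicator of disagreement.
\end{IEEEproof}

\subsection{Interactive Hashing}

A \emph{chooser} holds a row set $B\in F$ and a bit $c$. Together with a \emph{challenger} it produces row sets $B_0,B_1$ with $B_c=B$. The bit should stay secret, and the chooser should be unable to steer both outputs into a sparse set.

The protocol has an integer parameter $1\le d\le\ell$. Regard $\bits^d$ as a subset of $F$ by any fixed encoding, and put $t=1+\lceil(\log|F|)/d\rceil$.
\begin{enumerate}
\item The challenger sends a random polynomial $g$ over $F$ of degree less than $t$.
\item The chooser draws a uniform $u\in\bits^d$ and sends $y=B-g(u)$.
\item The challenger sends a uniform $\Delta\in\bits^d$.
\item The chooser sends $u_0=u\oplus c\Delta$.
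\end{enumerate}
The outputs are $B_0=y+g(u_0)$ and $B_1=y+g(u_0\oplus\Delta)$.

\begin{lemma}\label{lem:ih}
\begin{enumerate}
\item If the chooser is honest, then $B_c=B$. If also $B$ is uniform and independent of the challenger's knowledge, then any challenger's view has the same distribution for $c=0$ and $c=1$.
\item Let the challenger be honest, and let an arbitrary chooser start with knowledge $W$. Let $\phi$ take values in $[0,1]$, and suppose that $\Ex\,\phi(W,B)\le2^{-4d}$ for a uniform $B$ independent of $W$. Then
\[
\Ex\min\{\phi(W,B_0),\phi(W,B_1)\}\le(t^2+3)2^{-d}.
\]
For $d=\Theta(\ell)$ this bound is $2^{-\Omega(\ell)}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For the first part, $u_0\oplus c\Delta=u$ gives $B_c=B$. Whatever $g$ is, $y$ is uniform and independent of $u$. So $u_0$ is uniform given the challenger's earlier view, for either $c$.

For the second part, call $B$ \emph{bad} if $\phi(W,B)>2^{-d}$. Apply Markov's inequality twice: except with probability $2^{-d}$ over $W$, at most a fraction $2^{-2d}$ of $F$ is bad. Fix such a value of $W$, and let
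\[
T_y=\{u\in\bits^d:\ y+g(u)\text{ is bad}\}.
\]
Since $g$ is $t$-universal, a union bound over $y$ and over $t$ distinct values of $u$ gives
\[
\Pr[\,|T_y|\ge t\text{ for some }y\,]\le|F|\,2^{dt}\,2^{-2dt}\le2^{-d}.
\]
Suppose that this event does not occur, and let $y$ be the chooser's reply. Both outputs can be bad only if $\Delta=u\oplus u'$ for some $u,u'\in T_y$, which has probability at most $t^22^{-d}$. In the remaining case the minimum is at most $2^{-d}$. Adding the four terms proves the bound. Finally, $d=\Theta(\ell)$ gives $t=O(\log n)=2^{o(\ell)}$.
\end{IEEEproof}

\subsection{Codes}

The following classical result is needed only to make OT efficient. With $h^{-1}$ taking values in $[0,1/2]$, put
\[
Z(\beta)=\max_{\beta<\beta'<1}\tfrac12(1-\beta')\,h^{-1}(1-\beta/\beta').
\]

\begin{fact}[\cite{For,Zya}; see \cite{GI} for linear time]\label{fact:code}
Let $0<\beta<1$ and $\sigma<Z(\beta)$. For all large $\ell$ there is a binary linear code of length $\ell$ and rate at least $\beta$ that can be constructed, and decoded from $\sigma\ell$ errors, in polynomial time.
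\end{fact}

\section{Security Model}\label{sec:model}

\subsection{Bounded Storage Model}

In the \emph{transmission phase}, Alice sees an $\alpha n$-source $X\in\bits^n$ and Bob sees $\widetilde X$, where $\HD(X,\widetilde X)\le\delta n$. A dishonest party may place the errors as it likes, even as a function of $X$. The pair $(X,\widetilde X)$ is independent of the honest parties' inputs and coins.

Each protocol designates one party as \emph{bounded}. If that party is dishonest, it keeps a randomized function $W$ of $(X,\widetilde X)$ with at most $2^{\gamma n}$ values. If the other party is dishonest, it may keep both strings. After this phase nobody's memory or time is limited. A party's \emph{view} consists of what it kept, its coins and the messages.

Coins that a dishonest party retains are independent of $X$. We fix them, so the party is deterministic after the transmission phase. A missing or malformed message is replaced by a default one.

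\subsection{Secure Commitment}

A commitment scheme is \emph{$(\lambda_C,\lambda_H,\lambda_B)$-secure} if the following conditions hold.
\begin{enumerate}
\item \emph{Correctness.} For every value, an honest execution is accepted except with probability $\lambda_C$.
\item \emph{Hiding.} If an honest Alice commits to a random value $V$, then the mutual information between $V$ and any Bob's view after the commit phase is at most $\lambda_H$.
\item \emph{Binding.} Any Alice's view after the commit phase determines a value $v^*$ such that, however she opens, an honest Bob accepts a value other than $v^*$ with probability at most $\lambda_B$.
\end{enumerate}
In~\cite{DLN} the mutual information is written conditionally on $\widetilde X$. For a bounded Bob this has to mean what he stored, as it does in the proofs there. Our binding condition implies theirs by Markov's inequality: except with probability $\sqrt{\lambda_B}$ over Alice's view, no two values can each be opened with probability above $\sqrt{\lambda_B}$.

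\subsection{Secure Oblivious Transfer}

We follow~\cite{DHRS,DLN}. The \emph{setup phase} consists of the messages sent before Alice uses her inputs. A protocol is \emph{$(\lambda_C,\lambda_B,\lambda_A)$-secure} if the following conditions hold.
\begin{enumerate}
\item \emph{Correctness.} In an honest execution Bob outputs $s_c$, except with probability $\lambda_C$.
\item \emph{Security for Bob.} Any Alice's views for $c=0$ and $c=1$ are $\lambda_B$-close.
\item \emph{Security for Alice.} Any Bob's view after the setup determines an index $I$ and a number $\varepsilon$, with $\Ex\,\varepsilon\le\lambda_A$. Given this view, any two input pairs with the same $s_I$ lead to $\varepsilon$-close final views.
\end{enumerate}

\section{Commitment Protocols}\label{sec:commit}

\subsection{String Commitment with a Bounded Receiver}

Alice masks her value with a hash of her sample. Bob's test confines her opening to a Hamming ball, and his hash challenges leave at most one point of that ball. An integer parameter $t\ge2$ covers both string protocols of~\cite{DLN}.

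Suppose that $0<R<\alpha-\gamma-\frac t{t-1}h(\delta)$. Choose $\tau$ and $\omega$ with
\[
\omega>\tfrac t{t-1}\,h(\delta+2\tau),\qquad R+\omega+2\tau<\alpha-\gamma .
\]
Alice's input is $v\in\bits^{Rk}$.

\subsection*{Transmission phase:}
Alice stores $x^A$ for a uniform transversal $A$. Bob stores $\widetilde x^B$ for a uniform row set $B$.

\subsection*{Commit phase:}
\begin{enumerate}
\item Alice sends $A$.
\item Bob sends a $t$-universal $g_1\colon\bits^k\to\bits^{\omega k}$, and Alice returns $g_1(x^A)$.
\item If $t>2$, Bob sends a $2$-universal $g_2\colon\bits^k\to\bits^{\tau k}$, and Alice returns $g_2(x^A)$.
\item Alice draws a $2$-universal $G\colon\bits^k\to\bits^{Rk}$ and sends $G$ and $z=v\oplus G(x^A)$.
\end{enumerate}

\subsection*{Open phase:}
Alice sends $v$ and $x'=x^A$. Bob accepts if $x'$ has the announced hash values, $v=z\oplus G(x')$, and $x'$ matches $\widetilde x$ on $A\cap B$.

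\begin{theorem}\label{th:string}
If Bob is bounded and $0<R<\alpha-\gamma-\frac t{t-1}h(\delta)$, this polynomial-time protocol is $(\lambda,\lambda,\lambda)$-secure with $\lambda=2^{-\Omega(\ell)}$. In particular, $t=2$ gives every rate below $\alpha-\gamma-2h(\delta)$ with one message from Bob, and a large constant $t$ gives any rate below $\alpha-\gamma-h(\delta)$ with two.
\end{theorem}

\begin{IEEEproof}
\textbf{Correctness:} This is Lemma~\ref{lem:test}(1).

\textbf{Hiding:} Let $P$ consist of Alice's replies in steps 2 and 3. It has at most $(\omega+\tau)k$ bits, so Lemma~\ref{lem:chain} and Corollary~\ref{cor:mem} give
\[
\LG_{R+\tau}(X^A\mid W,A,P)\le\LG_{R+\omega+2\tau}(X^A\mid W,A)\le2^{-\Omega(k)}.
\]
Put $Y=G(X^A)$ and $E=(W,A,P,G)$. Bob's view is a function of $(E,V\oplus Y)$. By Lemma~\ref{lem:hash}, we can couple $Y$ with a uniform $U$ independent of $E$ so that $\varepsilon=\Pr[Y\ne U]\le2^{-\Omega(k)}$. Since $V$ is independent of $(Y,E)$, Fano's inequality yields
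\[
I(V;E,V\oplus Y)\le Rk-H(Y\mid E)\le H(U\mid Y)\le h(\varepsilon)+\varepsilon Rk\le2^{-\Omega(k)}.
\]

\textbf{Binding:} Fix $x$, $\widetilde x$ and $A$, and let $K$ be the ball of radius $(\delta+2\tau)k$ around $\widetilde x^A$. The probability that $g_1$ takes a common value on some $t$ distinct points of $K$ is at most
\[
|K|^t\,2^{-(t-1)\omega k}\le2^{(t\,h(\delta+2\tau)-(t-1)\omega)k}=2^{-\Omega(k)}.
\]
Outside this event, at most $t-1$ points of $K$ agree with Alice's first reply. If $t>2$, then $g_2$ separates these points except with probability $t^22^{-\tau k}$. So at most one $x^*\in K$ has the announced hash values. Put $v^*=z\oplus G(x^*)$, or choose $v^*$ arbitrarily if there is no unique such point.

To open any other value, Alice must send some $x'\notin K$. Her view is independent of $B$, so by Lemma~\ref{lem:test}(2) Bob accepts with probability at most $2^{-\Omega(\ell)}$.
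\end{IEEEproof}

\subsection{Bit Commitment with a Bounded Committer}

Here the parties exchange their ways of sampling, and Alice commits to a bit $v$ by interactive hashing. To open, she must show that she knows the source on $B_v$. The parameters $\tau$ and $d$ are fixed in the proof.

\subsection*{Transmission phase:}
Alice stores $x^B$ for a uniform row set $B$. Bob stores $\widetilde x^A$ for a uniform transversal $A$.

\subsection*{Commit phase:}
The parties run interactive hashing, with Alice as the chooser on input $(B,v)$. They obtain $B_0,B_1$.

\subsection*{Open phase:}
Alice sends $v$ and $x'=x^B$. Bob reads $x'$ as a string indexed by $B_v$, and accepts if it matches $\widetilde x$ on $A\cap B_v$.

\begin{theorem}\label{th:bit}
Let Alice be bounded, and assume one of the following:
\begin{enumerate}
\item[(a)] $h(\delta)<\alpha-\gamma$ and $\widetilde X$ is an $\alpha n$-source;
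\item[(b)] $\delta<1/4$ and $h(2\delta)<\alpha-\gamma$.
\end{enumerate}
For suitable $\tau$ and $d$, this polynomial-time protocol is $(\lambda,0,\lambda)$-secure with $\lambda=2^{-\Omega(\ell)}$.
\end{theorem}

\begin{IEEEproof}
\textbf{Correctness and hiding:} These follow from Lemmas~\ref{lem:test}(1) and~\ref{lem:ih}(1).

\textbf{Binding:} Define
\[
\phi(w,B)=\max_{x'}\Pr\bigl[\HD(x',\widetilde X^B)\le(\delta+2\tau)k\bigm|W=w\bigr],
\]
and consider a uniform independent $B$. A Hamming ball is a list, so in case (a) we use
\[
\Ex\,\phi(W,B)\le\LG_{h(\delta+2\tau)}(\widetilde X^B\mid W,B).
\]
In case (b), (\ref{eq:hoeff}) gives $\HD(X^B,\widetilde X^B)\le(\delta+\tau)k$ except with probability $2^{-\Omega(\ell)}$, and we use
\[
\Ex\,\phi(W,B)\le\LG_{h(2\delta+3\tau)}(X^B\mid W,B)+2^{-\Omega(\ell)}.
\]
In either case, for small $\tau$, Corollary~\ref{cor:mem} bounds the right side by $2^{-4d}$ for some $d=\Theta(\ell)$ that does not depend on Alice's strategy. The protocol uses this $d$.

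Let $J\in\bits$ minimize $\phi(W,B_J)$, and put $v^*=1-J$. Suppose that Alice tries to open $J$ with a string $x'$. Both $x'$ and $B_J$ are functions of $W$ and of Bob's challenges, and the challenges are independent of $(W,\widetilde X,A)$. So $x'$ is within $(\delta+2\tau)k$ of $\widetilde X^{B_J}$ with probability at most $\Ex\,\phi(W,B_J)$, which is $2^{-\Omega(\ell)}$ by Lemma~\ref{lem:ih}(2). If it is farther away, Bob accepts with probability at most $2^{-\Omega(\ell)}$ by Lemma~\ref{lem:test}(2).
\end{IEEEproof}

\section{Oblivious Transfer Protocol}\label{sec:ot}

Interactive hashing produces two row sets, and Bob knows little about the $k$ source bits in one of them. Alice then samples $\ell$ bits from each row set and hashes them to obtain two pads. All that she reveals about one pad depends on only $\ell=o(k)$ source bits. We charge this loss to the other \emph{row set}, before sampling from it, and there it does not affect the rate.

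Suppose that $0<R<\alpha-\gamma-h(\delta)$. Put $\omega=h(\delta+\tau)+\tau$, with $\tau$ so small that
\begin{equation}\label{eq:rho}
\rho:=R+\omega+3\tau<\alpha-\gamma .
\end{equation}
By Corollary~\ref{cor:mem} we can fix $d=\Theta(\ell)$ such that, for every bounded Bob and a uniform independent row set $B$,
\begin{equation}\label{eq:d}
\LG_\rho(X^B\mid W,B)\le2^{-4d}.
\end{equation}
Alice's inputs are $s_0,s_1\in\bits^{R\ell}$, and Bob's input is $c$.

\subsection*{Transmission phase:}
Alice stores $x^{A_0}$ and $x^{A_1}$ for two independent uniform transversals. Bob stores $\widetilde x^B$ for a uniform row set $B$.

\subsection*{Setup phase:}
The parties run interactive hashing, with Bob as the chooser on input $(B,c)$. They obtain $B_0,B_1$.

\subsection*{Transfer phase:}
\begin{enumerate}
\item For $i=0,1$, Alice sets $C_i=A_i\cap B_i$. She draws independent $2$-universal functions $g_i\colon\bits^\ell\to\bits^{\omega\ell}$ and $G_i\colon\bits^\ell\to\bits^{R\ell}$, and sends
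\[
C_i,\quad g_i,\quad G_i,\quad P_i=g_i(x^{C_i}),\quad z_i=s_i\oplus G_i(x^{C_i}).
\]
\item Bob finds a string $x'$ within distance $(\delta+\tau)\ell$ of $\widetilde x^{C_c}$ such that $g_c(x')=P_c$. He outputs $z_c\oplus G_c(x')$, or $\bot$ if there is no such string.
\end{enumerate}

The \emph{efficient variant} applies when $\delta<Z(\beta)$ and $0<R<\alpha-\gamma-(1-\beta)$ for some $0<\beta<1$. It takes $\omega=1-\beta$, with $\tau$ so small that (\ref{eq:rho}) holds and $\delta+\tau<Z(\beta)$. Both $g_i$ are replaced by the syndrome map of the code from Fact~\ref{fact:code} with $\sigma=\delta+\tau$.

\begin{theorem}\label{th:ot}
If Bob is bounded and $0<R<\alpha-\gamma-h(\delta)$, this five-message protocol is $(\lambda,0,\lambda)$-secure with $\lambda=2^{-\Omega(\ell)}$. The efficient variant, where it applies, has the same security and runs in polynomial time.
\end{theorem}

\begin{IEEEproof}
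\textbf{Correctness:} We have $C_c=A_c\cap B$, so Bob knows $\widetilde x^{C_c}$. By Lemma~\ref{lem:test}(1), the ball that he searches contains $x^{C_c}$ except with probability $2^{-\Omega(\ell)}$. Another point of the ball has the same hash with probability at most $2^{h(\delta+\tau)\ell-\omega\ell}=2^{-\tau\ell}$.

In the efficient variant, Bob knows the syndrome of the error $x^{C_c}\oplus\widetilde x^{C_c}$. He recovers the error by taking any word with this syndrome and subtracting the codeword to which it decodes.

\textbf{Security for Bob:} He speaks only in the setup phase, so Lemma~\ref{lem:ih}(1) applies.

\textbf{Security for Alice:} Let $\phi(w,B)=\LG_\rho(X^B\mid W=w)$. Let $J\in\bits$ minimize $\phi(W,B_J)$, and put $I=1-J$. Both indices are determined by Bob's view after the setup. Let $E$ consist of this view together with $A_I,G_I,g_0,g_1$.

Alice's setup messages are fresh coins. Hence $E$ is independent of $X$ given $W$, and (\ref{eq:d}) and Lemma~\ref{lem:ih}(2) give
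\[
\LG_\rho(X^{B_J}\mid E)=\Ex\,\phi(W,B_J)\le2^{-\Omega(\ell)}.
\]
For the same reason, $A_J$ and $G_J$ are independent of $(X,E)$. So given $E$, the set $C_J$ is an $\ell$-fold sample of $B_J$ that is independent of $X$.

Now give Bob the whole string $D=X^{C_I}$. It has $\ell=k/q\le\tau k$ bits for large $n$. Lemmas~\ref{lem:chain}, \ref{lem:sample} and~\ref{lem:chain}, in this order, show that
\begin{align*}
\LG_{R+\tau}(X^{C_J}\mid E,D,C_J,P_J)
&\le\LG_{\rho-2\tau}(X^{C_J}\mid E,D,C_J)\\
&\le\LG_{\rho-\tau}(X^{B_J}\mid E,D)+2^{-\Omega(\ell)}\\
&\le\LG_{\rho}(X^{B_J}\mid E)+2^{-\Omega(\ell)}\le2^{-\Omega(\ell)}.
\end{align*}
Consider the tuple $(E,D,C_J,P_J,G_J,G_J(X^{C_J}))$, which does not involve Alice's inputs. Given the setup view, let $\varepsilon'$ be its distance from the tuple in which the last entry is replaced by an independent uniform string. By Lemma~\ref{lem:hash}, $\Ex\,\varepsilon'\le2^{-\Omega(\ell)}$.

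Bob's final view is a function of the first five entries, of $s_I$, and of $s_J$ masked by the last entry. After the replacement its distribution does not depend on $s_J$. Thus any two input pairs with the same $s_I$ give $2\varepsilon'$-close views.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}

\emph{Parameters.} Honest parties in~\cite{DLN} keep $2\sqrt{\ell n}$ source bits, and ours keep at most that many. Running Theorem~\ref{th:string} with $4\ell$ in place of $\ell$ gives the same committed lengths as there. Conditions like ours on $\ell$ are implicit in~\cite{DLN}: the honest samples must fit in memory, and the interactive hashing error bound has a factor polynomial in $\log n$.

For OT, the efficient range is the same as in~\cite{DLN}, namely $\delta<Z(\beta)$ for some $\beta>1-\alpha+\gamma$. With exhaustive decoding the tolerated noise doubles. For $\alpha=1$ and $\gamma=1/2$ it rises from about $0.055$ to about $0.11$.

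\emph{The condition in Theorem~\ref{th:bit}.} Suppose that a bounded Alice may choose the errors as a function of $X$. Let $X$ be uniform, $\delta<1/4$ and $\gamma>1-h(2\delta)$. Then no bit commitment with negligible errors exists against an unbounded Bob.

Indeed, for large $n$ a random code with $2^{\gamma n}$ words has covering radius at most $2\lfloor\delta n\rfloor$ with high probability. Alice shifts such a code by a uniform string, stores the index of a word $\widehat x$ nearest to $x$, with ties broken at random, and makes $\widetilde x$ a random midpoint of $x$ and $\widehat x$. Then $\widehat X$ is uniform and $\widehat X\oplus\widetilde X$ is independent of it. So $(\widehat X,\widetilde X)$ is itself an admissible pair of source strings, and Alice knows all of $\widehat X$.

She commits honestly to $0$, using $\widehat x$ as her string. Hiding holds against a Bob who placed the errors and thus knows both strings. Therefore the two strings, Bob's coins and the transcript have nearly the same joint distribution as in a commitment to $1$. Given $\widehat x$ and the transcript, Alice's coins are independent of Bob's string and coins. She can thus resample her coins as if she had committed to $1$, and by correctness she can open either bit. A good shift can be fixed in advance by averaging, so it needs no storage.

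For example, $\alpha=0.9$, $\gamma=0.3$ and $\delta=0.1$ satisfy $h(\delta)<\alpha-\gamma$, but $1-h(2\delta)\approx0.278<\gamma$. For $\alpha=1$ the attack shows that the threshold in case (b) is the right one. The issue does not arise in Theorems~\ref{th:string} and~\ref{th:ot}, where the string that the bounded party has to guess is $X$ itself.

\section{Conclusion}

Commitment and OT with a noisy source follow from one sampling lemma, the leftover hash lemma and a few union bounds. Against a bounded receiver, and with no limit on decoding time, both are possible whenever $h(\delta)<\alpha-\gamma$. The gap between the two ranges in~\cite{DLN} therefore came from the constructions used there. We have not addressed whether this common range is optimal, or how much noise a commitment with a single message from Bob can tolerate.

\end{document}
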